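# A Diophantine Law for the Almost Sure Robustness Margin of 4 × 4 Transport Systems with Markov-Jumping Boundary Reflections

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large a mean parameter deviation the nominal backstepping controller tolerates in a 4 × 4 hyperbolic system with Markov-jumping parameters. The margin is defined for almost sure exponential stability, uniformly over finite homogeneous irreducible chains with exit rates at most $q$. We first consider fixed distinct speeds, no in-domain coupling, and uncertain reflections in all three channels with total loop gain above one. We prove that the margin then equals, up to constant factors,

$$\inf\Big\{|n\cdot h|+\frac{|n|}{q\,|n\cdot h|}:\ n\in\mathbb Z^3,\ n\cdot h\ne0\Big\},$$

where $h$ lists the three round-trip times. For algebraic speeds, the exponent of its decay in $q$ is $0$, $1/3$ or $2/5$, according to the rational rank of $h$. The upper bound remains valid with in-domain coupling. When all parameters jump within a bounded set, with speeds bounded away from zero, we prove a lower bound of order $q^{-1/2}$ and show that it cannot be improved in general.

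## I. Introduction

Hyperbolic partial differential equations (PDEs) model road traffic, canals and pipelines, whose operating conditions can change abruptly. Backstepping stabilizes such systems when their coefficients are known [2]. When the coefficients follow a Markov chain, a natural strategy is to keep a controller designed for a nominal model and ask how much deviation it tolerates.

Wang et al. [3] and Zhang and Prieur [4] gave sufficient stability conditions in terms of matrix inequalities. Auriol et al. [5] proposed the condition that the parameters be close to the nominal ones on average. Zhang, Auriol and Yu [1] formulated it for the 4 × 4 system considered here, and it also appears in [6], [7]. The threshold in [1] is stated for mean-square stability and has order $1/q$, where $q$ bounds the exit rates of the chain. More recently, Zhang et al. [8] proved pathwise stability of a delayed 2 × 2 system in which every mode is close to the nominal one. These works seek sufficient conditions and do not determine the size of the true margin.

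Rational dependence of delays is known to matter in deterministic problems, starting with the Hale–Silkowski criterion [9]. Chitour et al. studied its role under arbitrary switching [10] and intermittent damping [11]. Those results concern exact rational relations. Here the quality of approximate relations matters as well.

The main result of this paper is the exact order of the almost sure margin for systems with fixed distinct speeds, no in-domain coupling, and sufficiently uncertain reflections. It requires no Diophantine hypothesis. For general coupled systems we prove a margin of order at least $q^{-1/2}$ and exhibit systems that attain it. We work with almost sure stability because the averaged condition of [1] does not imply mean-square stability (Remark 1).

Several ideas are borrowed. Sums over lattice paths are used in [10]. The destabilizing chain is an Erlang clock, whose regularity is classical [12]. The removal of in-domain coupling by compactness goes back to Neves et al. [13]. Lemma 6 is modeled on Davie's occupation estimate for Lipschitz perturbations of Brownian motion [14, Lemma 3.3]. We prove the versions needed.

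Section II defines the margin, and Section III recalls the controller and states the results. Sections IV and V prove the lower bounds. Section VI constructs the destabilizing chains, and Section VII applies the results to the data of [1].

## II. Problem Statement

For $x\in[0,1]$ and $t\geq0$, consider

$$\begin{aligned}
\partial_t\mathbf w^++\Lambda^+\partial_x\mathbf w^+&=\Sigma^{++}(x)\mathbf w^++\Sigma^{+-}(x)w_4,\\
\partial_tw_4-\lambda_4\partial_xw_4&=\Sigma^{-+}(x)\mathbf w^+,\\
\mathbf w^+(0,t)=Qw_4(0,t),\qquad&w_4(1,t)=R\mathbf w^+(1,t)+U(t),
\end{aligned}\tag{1}$$

where $\mathbf w^+=(w_1,w_2,w_3)^{\mathsf T}$ and $\Lambda^+=\mathrm{Diag}\{\lambda_1,\lambda_2,\lambda_3\}$. We write $\|\mathbf w(t)\|$ for the $L^2$ norm of $\mathbf w=(\mathbf w^+,w_4)$.

A *mode* $\mathscr X$ is the list of all coefficients of (1). The couplings are continuous in $x$ and are measured in the supremum norm. Fix a nominal mode $\mathscr X_0$ and a bounded set $\mathscr U\ni\mathscr X_0$ of modes whose speeds lie in $[\underline\lambda,\bar\lambda]\subset(0,\infty)$.

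For $q\ge1$, a chain $\mathscr X(t)$ is *$q$-admissible* if it is a right-continuous, homogeneous, irreducible Markov chain on a finite subset of $\mathscr U$, and the total exit rate of each mode is at most $q$. The number of modes is unrestricted. If $\pi$ is the stationary law, the *mean deviation* is

$$\bar d=\sum_j\pi_j\|\mathscr X_j-\mathscr X_0\|.$$

The condition of [1] is $\sup_t\mathbb E\|\mathscr X(t)-\mathscr X_0\|\le\epsilon$. It implies $\bar d\le\epsilon$, and the two are equivalent for a stationary chain.

The closed loop is *almost surely exponentially stable* if, for every initial mode and every $\mathbf w(0)\in L^2$,

$$\limsup_{t\to\infty}t^{-1}\log\|\mathbf w(t)\|<0\quad\text{a.s.}$$

The *margin* $\epsilon^\star(q)$ is the infimum of $\bar d$ over the $q$-admissible chains for which this property fails under the nominal controller (2) below.

Throughout, $c$ and $C$ are positive constants depending only on $\mathscr X_0$ and $\mathscr U$, and $\asymp$ means equality up to such factors. We write $\mathcal F_t$ for the filtration of the chain and set $d(t)=\min\{1,\|\mathscr X(t)-\mathscr X_0\|\}$.

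## III. Backstepping Controller and Main Results

### A. Backstepping transformation and nominal control law

Let $\mathbf K_0,N_0$ be the nominal kernels of [1], [2]. We assume that they are Lipschitz, as is implicit in [1, Lemma 2]. They vanish when the nominal couplings vanish. Define

$$\beta(x,t)=w_4(x,t)-\int_0^x\big(\mathbf K_0(x,\xi)\mathbf w^+(\xi,t)+N_0(x,\xi)w_4(\xi,t)\big)d\xi,$$

$$U(t)=-R_0\mathbf w^+(1,t)+\int_0^1\big(\mathbf K_0(1,\xi)\mathbf w^+(\xi,t)+N_0(1,\xi)w_4(\xi,t)\big)d\xi.\tag{2}$$

We use the following deterministic computation from [1, Section IV-A and Lemma 2]. In closed loop,

$$\begin{gathered}
\partial_t\beta-\lambda_4(t)\partial_x\beta=F,\qquad\beta(1,t)=(R(t)-R_0)\mathbf w^+(1,t),\\
\|F(\cdot,t)\|\le Cd(t)\big(\|\mathbf w(t)\|+|w_4(0,t)|\big).
\end{gathered}\tag{3}$$

### B. Almost sure robustness margin

Solutions are obtained by concatenation between jumps [1, Lemma 1]. They obey a bound that is independent of the switching.

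**Lemma 1.** *For each $T$ there is $C_T$ such that, for every piecewise constant signal in $\mathscr U$,*

$$\sup_{t\le T}\|\mathbf w(t)\|^2+\int_0^T\big(|\mathbf w(0,t)|^2+|\mathbf w(1,t)|^2\big)dt\le C_T\|\mathbf w(0)\|^2.$$

*Proof.* Differentiate $\int_0^1(e^{\nu x}|\mathbf w^+|^2+e^{\nu(1-x)}w_4^2)dx$. The squared outgoing traces have coefficients at most $-\underline\lambda e^\nu$. The squared incoming traces have coefficients at most $\bar\lambda$, and the boundary conditions bound them by the outgoing traces and $\|\mathbf w\|^2$. Take $\nu$ large and apply Gronwall's inequality. ∎

For $i=1,2,3$, define the nominal round-trip times and transmission gains

$$h_i=\frac1{\lambda_i^0}+\frac1{\lambda_4^0},\qquad G_i=(Q_0)_i\exp\int_0^1\frac{(\Sigma_0^{++})_{ii}(x)}{\lambda_i^0}\,dx,$$

and put

$$D_h(q)=\inf_{n\in\mathbb Z^3,\ n\cdot h\ne0}\Big(|n\cdot h|+\frac{|n|}{q\,|n\cdot h|}\Big).\tag{4}$$

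Note that $2q^{-1/2}\le D_h(q)\le C$.

**Assumption A.** The speeds $\lambda_1^0,\lambda_2^0,\lambda_3^0$ are distinct and all $G_i$ are nonzero. There are $\rho_i>0$ with $\sum_i\rho_i|G_i|>1$ such that $\mathscr U$ contains every mode obtained from $\mathscr X_0$ by changing each $(R_0)_i$ by at most $\rho_i$.

**Assumption B.** Every mode in $\mathscr U$ has the nominal speeds and zero in-domain coupling.

**Theorem 1.** *For all $q\ge1$, Assumption A implies $\epsilon^\star(q)\le CD_h(q)$, and Assumption B implies $\epsilon^\star(q)\ge cD_h(q)$. Under both assumptions,*

$$\epsilon^\star(q)\asymp D_h(q).$$

**Corollary 1.** *Suppose that A and B hold, and let $k$ be the dimension of the rational span of $h_1,h_2,h_3$.*

1. *If $k=1$, then $\epsilon^\star(q)\asymp1$. Otherwise $\epsilon^\star(q)\to0$ as $q\to\infty$.*
2. *If the $h_i$ are algebraic, then $\epsilon^\star(q)=q^{-(k-1)/(2k-1)+o(1)}$. If their rational span is a number field, then $\epsilon^\star(q)\asymp q^{-(k-1)/(2k-1)}$.*
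3. *For Lebesgue-almost every $h$, $\epsilon^\star(q)=q^{-2/5+o(1)}$.*

For example, $h=(1,\sqrt2,2)$ gives the order $q^{-1/3}$, and $h=(1,2^{1/3},4^{1/3})$ gives $q^{-2/5}$.

**Theorem 2.** *For every $\mathscr U$ as in Section II and all $q\ge1$, $\epsilon^\star(q)\ge cq^{-1/2}$.*

*Suppose also that A holds, that the $h_i$ are rationally dependent, and that the modes in A remain in $\mathscr U$ when $\lambda_1,\lambda_2,\lambda_3$ are changed by at most some $\rho_0>0$. Then $\epsilon^\star(q)\asymp q^{-1/2}$.*

## IV. Stability Analysis for Coupled Systems

The lower bounds rest on the limited precision with which a homogeneous chain can keep time.

**Lemma 2.** *Let $\mathsf P_t$ be the semigroup of a finite chain with exit rates at most $q$, and let $0\le\psi\le1$. Then $|\partial_t\mathsf P_t\psi|\le\sqrt{q/t}$.*

*Proof.* Uniformization gives $\mathsf P_t=\sum_jp_j(t)\Pi^j$, where $\Pi$ is stochastic and $p_j(t)=e^{-qt}(qt)^j/j!$. Since $p_j'=p_j(j-qt)/t$, Cauchy–Schwarz gives $\sum_j|p_j'|\le\sqrt{q/t}$. ∎

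We will combine this with the elementary inequality

$$f(z)\le\kappa\,\mathrm{Lip}(f)+\frac1\kappa\int_z^{z+\kappa}f.\tag{5}$$

### A. Estimate for the target system

Put $T_0=1/\underline\lambda$ and $T_1=1+2T_0$.

**Lemma 3.** *If $\|\mathbf w(0)\|=1$, then*

$$\|\mathbf w(T_1)\|^2\le C\int_0^{T_1}d(t)\,dt+C\int_1^{T_1}d(t)|\mathbf w^+(1,t)|^2dt.$$

*Proof.* Let $E$ be the sum of the two integrals. By (3), Cauchy–Schwarz and Lemma 1,

$$\Big(\int_0^{T_1}\|F(\cdot,t)\|\,dt\Big)^2+\int_1^{T_1}\beta(1,t)^2dt\le CE.$$

For $t\ge1+T_0$, every backward characteristic of $\beta$ reaches $x=1$ at a time at least $1$. Hence

$$\sup_{1+T_0\le t\le T_1}\|\beta(t)\|^2+\int_{1+T_0}^{T_1}\beta(0,t)^2dt\le CE.$$

Inverting the Volterra transformation expresses $w_4(x)$ through $\beta$ and $\mathbf w^+$ on $[0,x]$. Thus $\mathbf w^+$ solves a rightward transport system with Volterra coupling, driven by $\beta$.

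By the energy estimate, the response to $\beta$ on $[1+T_0,T_1]$ has squared norm at most $CE$. The free response from time $1+T_0$ vanishes on $x\le\underline\lambda(t-1-T_0)$, by Gronwall's inequality for the energy on that interval. It is therefore zero at time $T_1$. ∎

### B. Estimate for the boundary term

Let $m_j=\mathbb E_j\int_0^{2T_1}d(t)\,dt$, where $\mathbb E_j$ denotes expectation with initial mode $\mathscr X_j$.

**Lemma 4.** *For $0<\ell\le\min\{1,1/(2\bar\lambda)\}$,*

$$\mathbb E_j\|\mathbf w(T_1)\|^2\le a_j\|\mathbf w(0)\|^2,\qquad a_j=C\ell+C\ell^{-7/2}\sqrt q\,m_j.$$

*Proof.* Normalize $\|\mathbf w(0)\|=1$. Cover $[1,T_1]$ by at most $C/\ell$ intervals $[s+\ell,s+2\ell]$ with $s\in[0,T_1]$. Fix one interval and a component $i\le3$, and put $z(t)=\int_s^t\lambda_i(\tau)d\tau$. On that interval, integration along characteristics gives

$$w_i(1,t)=w_i(1-z(t),s)+\chi(t).$$

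The source contribution $\chi$ has $L^2$ norm at most $C\ell$, by Minkowski's inequality and Lemma 1.

Reparametrized by $z$, the chain is homogeneous with exit rates at most $q/\underline\lambda$, since each holding time is multiplied by the speed in that mode. By Lemma 2, the function $f(z)=\mathbb E[d(t(z))\mid\mathcal F_s]$ has Lipschitz constant $C\sqrt{q/\ell}$ on $z\ge\underline\lambda\ell$. Applying (5) with $\kappa=\ell^{5/2}q^{-1/2}$ gives

$$\sup_{\underline\lambda\ell\le z\le1}f(z)\le C\ell^2+C\ell^{-5/2}\sqrt q\ \mathbb E\Big[\int_s^{s+2T_0}d(t)\,dt\ \Big|\ \mathcal F_s\Big].$$

The function $w_i(\cdot,s)$ is $\mathcal F_s$-measurable and has norm at most $C$. Changing variables from $t$ to $z$ therefore yields

$$\mathbb E_j\int_{s+\ell}^{s+2\ell}d(t)w_i(1,t)^2dt\le C\ell^2+C\ell^{-5/2}\sqrt q\,m_j.$$

Sum over the intervals and components, and apply Lemma 3. ∎

### C. Proof of the lower bound in Theorem 2

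We have $\sum_j\pi_jm_j\le2T_1\bar d$. Choose $\ell$ small, and then $c$ small, so that $\bar d\le cq^{-1/2}$ implies $\sum_j\pi_ja_j\le1/2$.

Let $j(l)$ be the mode at time $lT_1$. By Lemma 4 and the Markov property,

$$\|\mathbf w(JT_1)\|^2\Big/\prod_{l<J}a_{j(l)}$$

is a nonnegative supermartingale in $J$, so it is almost surely bounded. The ergodic theorem and Jensen's inequality give

$$\frac1J\sum_{l<J}\log a_{j(l)}\longrightarrow\sum_j\pi_j\log a_j\le-\log2.$$

Lemma 1 controls the intermediate times. ∎

## V. Stability Analysis for Random Reflections

Throughout this section, Assumption B holds and $D=D_h(q)$. If $qD^2$ is at most a fixed constant, Section IV already gives $\epsilon^\star(q)\ge cD$. We may therefore assume that $qD^2$ exceeds any required constant.

Choose the time unit so that $\min_ih_i=1$. This changes $q$ and $D$ by bounded factors. Since $qD^2$ is large, we still have $q\ge1$, and so $D\le2$.

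Put $\bar h=\max_ih_i$ and $v(t)=w_4(1,t)$. For $t\ge\bar h$,

$$v(t)=\sum_{i=1}^3(R(t)-R_0)_i\,Q_i(t-1/\lambda_i^0)\,v(t-h_i).\tag{6}$$

Each coefficient is at most $Cd(t)$ in absolute value. A *ray* is a sequence $t_j=s+z_j\cdot h$, where $s\in[0,\bar h]$, $z_0=0$, and each $z_{j+1}-z_j$ is a standard basis vector. We will show that $d$ has small average along all rays simultaneously.

### A. Decomposition of the round-trip times

Set $b=2/(qD)$ and $N=D/(28b)=qD^2/56$.

**Lemma 5.** *There is a decomposition $h=h'+h''$ with $|h''|\le7b$ such that every $n\in\mathbb Z^3$ with $|n|\le N$ satisfies either $n\cdot h'=0$ or $|n\cdot h'|\ge D/4$.*

*Proof.* By (4), every integer vector satisfies

$$|n\cdot h|\le D/2=14bN\quad\Longrightarrow\quad|n\cdot h|\le b|n|.\tag{7}$$

Let $S=\{n\in\mathbb Z^3:|n|\le N,\ |n\cdot h|\le D/2\}$. Let $V$ be its real span, and let $h''$ be the orthogonal projection of $h$ onto $V$.

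Choose a basis $(n_i)$ of $V$ from $S$. For $y=\sum\alpha_in_i$ with $|y|\le N$, put $y'=\sum\lfloor\alpha_i\rfloor n_i$. Then $|y'|\le4N$ and $|(y-y')\cdot h|\le3bN$. If $|y\cdot h|\le11bN$, then (7) applies to $y'$ and gives $|y\cdot h|\le7bN$.

Thus $|y\cdot h|$ omits the interval $(7bN,11bN]$ on the ball $\{y\in V:|y|\le N\}$. This ball is connected and contains $0$, so $|h''|\le7b$.

For $n\in S$ we have $n\cdot h'=0$. For the other $n$ with $|n|\le N$, we have $|n\cdot h'|\ge14bN-7bN=D/4$. ∎

### B. Deviation accumulated along rays

**Lemma 6.** *For every $\theta>0$ there is $c_\theta>0$ such that, if $qD^2\ge1/c_\theta$ and $\bar d\le c_\theta D$, then*

$$\limsup_{T\to\infty}\frac1T\sup_{\mathrm{rays}}\ \sum_{t_j<T}d(t_j)\le\theta\quad\text{a.s.}$$

*Proof.* Let $L$ be the power of two in $(N/12,N/6]$. It suffices to take $T$ through multiples of $L$. Until the last step, we fix the starting point $s$.

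*Step 1: encoding the rays.* For an integer $l\ge0$, let $z(l)$ be the last $z_j$ with $t_j<l+1$, or $0$ if there is none. Each interval $[l,l+1)$ contains at most one $t_j$.

For a power of two $M\le L$, let $z^M(l)$ be $z(M\lfloor l/M\rfloor)$ rounded down to $M\mathbb Z^3$. These sequences have the following properties.

- We have $|z(l)-z^M(l)|\le3M$, and $z^L(l)\le z^M(l)\le z(l)$ componentwise.
- The sequence $z^M$ determines $z^L$.
- There are at most $8^{T/M}$ sequences $(z^M(l))_{l<T}$, because each coordinate increases by $0$ or $M$ at each update.

Put $y_l=z^L(l)$ and $x_l=(z(l)-y_l)\cdot h''$. Then $|x_l|\le21bL\le D/8\le1/4$. Define

$$\mathcal C_l(y)=\{s+y\cdot h+n\cdot h':n\in\mathbb Z^3,\ |n|\le3L\}\cap[l-\tfrac14,l+\tfrac54].$$

By Lemma 5, distinct points of this set are at least $D/4$ apart. For $|x|\le1/2$, let

$$H_l(y,x)=\max_{u\in\mathcal C_l(y)}d(u+x),$$

with value $0$ if the set is empty. If $t_j\in[l,l+1)$, then $t_j-x_l\in\mathcal C_l(y_l)$, and hence

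$$d(t_j)\le H_l(y_l,x_l).\tag{8}$$

*Step 2: smoothing.* Let $\delta\le1/8$ be a negative power of two, to be chosen, and write $2^K=\delta L$. We take $qD^2$ large enough that $K\ge1$. For $l\ge L$, $1\le k\le K$ and deterministic $(y,x)$, put

$$H_l^k(y,x)=\mathbb E[H_l(y,x)\mid\mathcal F_{l-2^k}].$$

By homogeneity, this equals $(\mathsf P_{2^k-1/4+x}\psi)(\mathscr X(l-2^k))$ for a function $0\le\psi\le1$ that does not depend on $x$. Lemma 2 gives

$$\mathrm{Lip}_xH_l^k\le\sqrt{2q/2^k}.\tag{9}$$

Apply (5) with $\kappa=\delta D$. The intervals $u+x+[0,\kappa]$, $u\in\mathcal C_l(y)$, are disjoint. Therefore, for all $y$ and all $|x|\le D/8$,

$$H_l^K(y,x)\le C\sqrt\delta+\frac1{\delta D}\,\mathbb E\Big[\int_{l-1}^{l+2}d(t)\,dt\ \Big|\ \mathcal F_{l-2^K}\Big].\tag{10}$$

The right side does not depend on the ray. By the ergodic theorem, its limiting average over $l$ is at most $C\sqrt\delta+3\bar d/(\delta D)$.

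*Step 3: comparing successive scales.* For $1\le k<K$, set $\theta_k=(2^k/L)^{1/6}$, and let $M$ be the least power of two not smaller than $\theta_k^4L$. Replace $x_l$ by $x_l^M=(z^M(l)-y_l)\cdot h''$. Since $b\sqrt q\le L^{-1/2}$, (9) shows that this changes each of $H_l^k$ and $H_l^{k+1}$ by at most

$$21bM\sqrt{2q/2^k}\le C\theta_k.$$

Fix a deterministic sequence $z^M$. Along each residue class of $l$ modulo $2^k$, the variables $(H_l^k-H_l^{k+1})(y_l,x_l^M)$ are martingale differences bounded by $1$. Azuma's inequality, applied to each class, gives

$$\mathbb P\Big(\sum_{L\le l<T}(H_l^k-H_l^{k+1})(y_l,x_l^M)>3\theta_kT\Big)\le2^ke^{-9\theta_k^2T/2^{k+1}}\le2^ke^{-9T/(2M)}.$$

This bound remains summable in $T$ after multiplication by $8^{T/M}$. Moreover, $\sum_{k<K}\theta_k\le C\delta^{1/6}$. Borel–Cantelli, telescoping in $k$, and (10) now give

$$\limsup_{T\to\infty}\frac1T\sup_{\text{rays from }s}\ \sum_{L\le l<T}H_l^1(y_l,x_l)\le C\delta^{1/6}+\frac{3\bar d}{\delta D}\quad\text{a.s.}\tag{11}$$

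*Step 4: removing the conditional expectation.* Fix $0<\sigma\le1$, $A\ge1$, and a deterministic ray from $s$. Let $Y_l=\sup_{[t_j,t_j+\sigma]}d$ if some $t_j$ lies in $[l,l+1)$, and let $Y_l=0$ otherwise. A jump occurs in $(t_j,t_j+\sigma]$ with conditional probability at most $q\sigma$. By (8),

$$\mathbb E[Y_l\mid\mathcal F_{l-2}]\le p_l:=H_l^1(y_l,x_l)+q\sigma.$$

The variable $Y_l$ is $\mathcal F_{l+2}$-measurable, and $e^{AY_l}\le1+e^AY_l$. Consequently $\exp\sum(AY_l-e^Ap_l)$ has mean at most $1$ when the sum runs over one residue class modulo $4$ in $[L,T)$. Each such sum exceeds $2T$ with probability at most $e^{-2T}$.

There are at most $3^T$ rays from $s$ up to time $T$. Borel–Cantelli and (11) give

$$\limsup_{T\to\infty}\frac1T\sup_{\text{rays from }s}\ \sum_{L\le l<T}Y_l\le\frac8A+e^A\Big(C\delta^{1/6}+\frac{3\bar d}{\delta D}+q\sigma\Big).$$

Choose $A$, then $\delta$, and then $c_\theta$ and $\sigma$, to make the right side at most $\theta$. Only $\sigma$ depends on $q$. Every ray is a forward translate, by at most $\sigma$, of a ray starting in the finite set $\sigma\mathbb Z\cap[0,\bar h]$. This proves the lemma. ∎

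### C. Proof of the lower bound in Theorem 1

Every ray has $t_J\le(J+1)\bar h$. By Lemma 6 and the arithmetic–geometric mean inequality, almost surely

$$\prod_{j=1}^Jd(t_j)\le(C\theta)^J$$

for all large $J$ and all rays.

Iterate (6) until every argument lies in $[0,\bar h]$. Each resulting term corresponds to a ray, and there are $3^J$ step sequences of length $J$. For large $t$, it follows that

$$\|\mathbf w(t)\|\le C\|v\|_{L^2(t-\bar h,t)}\le C\|v\|_{L^2(0,\bar h)}\sum_{J\ge t/\bar h-2}(C\theta)^J.$$

For a sufficiently small fixed $\theta$, the right side decays exponentially. ∎

## VI. Destabilizing Markov Chains

We now suppose that Assumption A holds, and again write $D=D_h(q)$. The chain will be a clock that raises the reflection in short time windows. Two families of paths with slightly different durations allow part of the wave to follow the random drift of this clock.

### A. Construction of the chain

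Choose $0<g_i<\rho_i|G_i|$ with $\sum_ig_i>1$. Let $\mathscr X^\gamma$ be the nominal mode with $(R_0)_i$ replaced by $(R_0)_i+\gamma g_i/G_i$. There is $\gamma^*\in(1,2]$ such that $\mathscr X^\gamma\in\mathscr U$ for $0\le\gamma\le\gamma^*$.

Give an increasing lattice path in $\mathbb N^3$ the weight $\prod g_i$ over its steps. The paths of length $m$ from $0$ have total weight $(\sum g_i)^m$ and at most $(m+1)^2$ endpoints. Hence there is a fixed $p\ne0$ such that the paths from $0$ to $p$ have total weight greater than $1$.

Choose $n\in\mathbb Z^3$ with

$$\eta:=n\cdot h>0,\qquad\eta+\frac{|n|}{q\eta}\le2D.\tag{12}$$

In particular, $\sqrt{|n|/q}\le D$. Write $n=n^+-n^-$ for its positive and negative parts.

The *family* $\pm$ consists of all paths that pass through $0,p,2p,\dots,Mp$ and then follow one fixed path to $Mp+n^\pm$. Take $M=\lceil C|n|\rceil$ with $C$ large. Then each family has total weight at least $e^{2|n|}$, and the set $\mathcal Z$ of sites used by the two families has at most $C|n|$ elements. Their durations are

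$$(Mp+n^\pm)\cdot h=P\pm\eta/2,\qquad\text{where }P\ge2,\quad P\asymp|n|.$$

Put $r=\lfloor qP\rfloor$ and $q'=r/P\in[q/2,q]$. Let $W=C_1D$, where $C_1\ge1$ will be fixed below, and define the $P$-periodic function

$$\Gamma(u)=\exp\big(-\operatorname{dist}(u,\ \mathcal Z\cdot h+P\mathbb Z)/W\big).$$

For $0\le j<r$, choose pairwise distinct numbers $\gamma_j\in[\Gamma(j/q'),\gamma^*\Gamma(j/q')]$. The chain visits the modes $\mathscr X^{\gamma_j}$ cyclically at rate $q'$ and starts from its stationary law, which is uniform. It is $q$-admissible. Since $Wq'\ge1$,

$$\bar d\le\frac Cr\sum_{z\in\mathcal Z}\sum_{j\in\mathbb Z}e^{-|j/q'-z\cdot h|/W}\le\frac{C|n|(1+Wq')}{Pq'}\le CW.\tag{13}$$

Let $\phi(t)$ be the initial index plus the number of jumps up to time $t$, all divided by $q'$. The current gain satisfies $\gamma(t)\ge\Gamma(\phi(t))$. The process $B(t)=\phi(t)-t$ has independent centered increments, with variance $1/q'$ per unit time. For $t<0$, set $B(t)=B(0)$ and $\phi(t)=t+B(0)$.

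### B. Growth of the reduced system

The *reduced system* is obtained by deleting the integral in (2) and all in-domain couplings except the diagonal of $\Sigma_0^{++}$. Put $I=(-1/\lambda_4^0,0)$. For data with $\mathbf w^+(\cdot,0)=0$, its solution satisfies

$$w_4(x,t)=v\big(t-(1-x)/\lambda_4^0\big),\qquad v(t)=\gamma(t)\sum_ig_iv(t-h_i)\quad(t>0).\tag{14}$$

Here $v$ is prescribed on $I$ and vanishes to the left of $I$. Let $\bar v\ge0$ and $\bar w_4$ correspond to the datum $v=1$ on $I$. Set

$$\mathcal T_J=\{JP+l\eta/2:\ l=-J,\dots,J\}.$$

**Lemma 7.** *If $C_1$ is a sufficiently large constant, then almost surely $\max_{t\in\mathcal T_J}\|\bar w_4(\cdot,t)\|\ge e^{J/2}$ for all large $J$.*

*Proof.* Fix $s\in I$. Define $t_0=s$ and

$$\Delta_j=\phi(t_j)-jP,\qquad t_{j+1}=t_j+P-\sigma_j\eta/2,$$

where $\sigma_j=1$ if $\Delta_j\ge0$ and $\sigma_j=-1$ otherwise. Thus we follow the shorter family when the clock is ahead. For $j\ge1$, the $t_j$ are stopping times. Put

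$$\xi_j=B(t_{j+1})-B(t_j),\qquad\zeta_j=\sup_{t_j\le t\le t_{j+1}}|B(t)-B(t_j)|.$$

Then $\Delta_{j+1}=\Delta_j-\sigma_j\eta/2+\xi_j$. Conditionally on the past, $\xi_j$ is centered, and Doob's inequality bounds the second moment of $\zeta_j$ by $C|n|/q$. The conditional fourth moments are bounded uniformly in $j$.

Use the inequality $|\Delta+y|^3\le|\Delta|^3+3\Delta|\Delta|y+3|\Delta|y^2+|y|^3$. It gives

$$\mathbb E|\Delta_{j+1}|^3\le\mathbb E|\Delta_j|^3-\eta\,\mathbb E\Delta_j^2+C',$$

where $C'$ may depend on the chain but not on $j$. Therefore $\sum_{j<J}\mathbb E\Delta_j^2=O(J)$.

Squaring the recursion and summing gives

$$\eta\sum_{j<J}|\Delta_j|\le\Delta_0^2+\frac{J\eta^2}4+\sum_{j<J}\xi_j^2+2\sum_{j<J}(\Delta_j-\sigma_j\eta/2)\xi_j.$$

The last sum is a martingale with variance $O(J)$, so it is $o(J)$ almost surely. The martingale strong law also applies to $\xi_j^2$ and $\zeta_j$ after subtracting their conditional means. By (12),

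$$\limsup_{J\to\infty}\frac1J\sum_{j<J}(|\Delta_j|+\zeta_j)\le C\Big(\eta+\frac{|n|}{q\eta}+\sqrt{\frac{|n|}q}\Big)\le CD,\tag{15}$$

with $C$ independent of $C_1$.

At each site $z$ of the family chosen at time $t_j$,

$$|\phi(t_j+z\cdot h)-jP-z\cdot h|\le|\Delta_j|+\zeta_j.$$

All terms in (14) are nonnegative. Keeping only the paths of this family therefore gives

$$\bar v(t_{j+1})\ge\bar v(t_j)\exp\Big(2|n|-\frac{C|n|}W(|\Delta_j|+\zeta_j)\Big).$$

For $C_1$ large, (15) implies that almost surely $\bar v(t_J)\ge e^J$ for all large $J$.

By Fubini's theorem, almost surely this holds for almost every $s\in I$. Since $t_J-s\in\mathcal T_J$, integration over $s$ gives $\sum_{t\in\mathcal T_J}\|\bar w_4(\cdot,t)\|^2\ge e^{2J}/2$ for all large $J$. The sum has $2J+1$ terms, and the claim follows. ∎

### C. Return to the coupled system

Fix a sample path. Let $\Phi(t)$ and $\Phi^0(t,\tau)$ be the evolution operators of the closed loop and of the reduced system.

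**Lemma 8.** *If $f_k\rightharpoonup0$ in $L^2$, then $\mathbf y_k(t):=\Phi(t)f_k-\Phi^0(t,0)f_k\to0$ in $L^2$ for each $t$.*

*Proof.* Let $\Theta$ be the matrix of deleted couplings, which has zero diagonal. Duhamel's formula gives

$$\mathbf y_k(t)=\mathbf b_k(t)+\int_0^t\Phi^0(t,\tau)\Theta\Phi^0(\tau,0)f_k\,d\tau+\int_0^t\Phi^0(t,\tau)\Theta\mathbf y_k(\tau)\,d\tau.$$

Here $\mathbf b_k$ is the response of the reduced system to the integral term of (2), evaluated on $\Phi(\tau)f_k$. This scalar input is bounded and tends to zero pointwise, by weak convergence. It therefore tends to zero in $L^2(0,t)$, and $\mathbf b_k(t)\to0$.

Follow the characteristics backward in the first integral. Each component is a finite sum of terms

$$\int a(x,\tau)\,(f_k)_l(y(x,\tau))\,d\tau,$$

where $a$ is bounded and $y$ is affine. At time $\tau$ the path changes from one characteristic family to another. The derivative $\partial_\tau y$ is a nonzero multiple of the difference of their signed speeds, so it is nonzero by Assumption A.

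Changing variables from $\tau$ to $y$ gives an integral operator with bounded kernel, which is compact. The first integral thus tends to zero. Gronwall's inequality and dominated convergence complete the proof. ∎

### D. Proof of the upper bounds in Theorems 1 and 2

By Dirichlet's theorem, choose $\omega_k\to\infty$ with $\omega_kh\to0$ modulo $2\pi\mathbb Z^3$. Let $f_k$ be the datum with $\mathbf w^+=0$ and $v(s)=\cos(\omega_ks)$ on $I$. Then $f_k\rightharpoonup0$.

On a bounded interval, (14) expresses $v(t)$ as a finite combination of values of the datum at points $t-z\cdot h$, with coefficients independent of the datum. The reduced solution therefore satisfies $v_k(t)-\bar v(t)\cos(\omega_kt)\to0$ locally uniformly. Lemma 8 and the Riemann–Lebesgue lemma give

$$\liminf_{k\to\infty}\|\Phi(t)f_k\|\ge\|\bar w_4(\cdot,t)\|/\sqrt2.$$

Write $|f|_J=\max_{t\in\mathcal T_J}\|\Phi(t)f\|$. Choose deterministic indices $k_J$ such that

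$$|f_{k_J}|_J\ge\tfrac12\max_{t\in\mathcal T_J}\|\bar w_4(\cdot,t)\|$$

with probability at least $1-2^{-J}$. By Lemma 7, almost surely $|f_{k_J}|_J\ge e^{J/2}/2$ for all large $J$.

To obtain a single initial condition, put $f=\sum_JJ^{-2}u_Jf_{k_J}$, where the $u_J$ are independent, uniform on $[0,1]$, and independent of the chain. Condition on everything except $u_J$. By the triangle inequality, the values of $u_J$ for which $|f|_J<J^{-4}|f_{k_J}|_J$ form a set of diameter at most $2J^{-2}$.

By Borel–Cantelli and Fubini, some deterministic choice of $(u_J)$ gives $|f|_J\ge J^{-4}e^{J/2}/2$ for all large $J$, almost surely. Since $\mathcal T_J\subset[0,2JP]$,

$$\limsup_{t\to\infty}t^{-1}\log\|\Phi(t)f\|>0\quad\text{a.s.}$$

Together with (13), this completes the proof of Theorem 1.

For Theorem 2, fix $n\ne0$ with $n\cdot h=0$ and an index $i$ with $n_i\ne0$. Change $\lambda_i$ by the same amount in every mode, so that $h_i$ becomes $h_i+c_0q^{-1/2}$. Call the new vector $\tilde h$. For a small fixed $c_0$, the speeds remain distinct and the same $g_i$ can be used. Testing (4) with $n$ gives $D_{\tilde h}(q)\le Cq^{-1/2}$.

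The controller entered the construction only through the term $-R_0\mathbf w^+(1,t)$ and the boundedness of its integral term. The construction therefore applies to $\tilde h$ with uniform constants. The change of speed adds at most $Cq^{-1/2}$ to $\bar d$. ∎

### E. Proof of Corollary 1

The group $\mathbb Z^3\cdot h$ is free of rank $k$. Let $\omega\in\mathbb R^k$ list a basis. The coordinate map $\mathbb Z^3\to\mathbb Z^k$ is linear and has a linear right inverse. Hence $D_h\asymp D_\omega$, where $D_\omega$ is defined by (4) in dimension $k$.

For $k=1$ the group is discrete, so $D_h\asymp1$. For $k\ge2$ it is dense, so $D_h(q)\to0$.

Let $k\ge2$, and suppose that $|m\cdot\omega|\ge c|m|^{-a}$ for all nonzero $m\in\mathbb Z^k$. Then

$$D_\omega(q)\ge c\inf_{\eta>0}\big(\eta+q^{-1}\eta^{-1-1/a}\big)\ge cq^{-a/(2a+1)}.$$

For each $N\ge1$, Dirichlet's theorem gives $0<|m|\le CN$ with $|m\cdot\omega|\le CN^{1-k}$. Thus $D_\omega(q)\le C(N^{1-k}+N^{1+a}/q)$. Taking $N=q^{1/(k+a)}$ yields

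$$D_\omega(q)\le Cq^{-(k-1)/(k+a)}.$$

Both exponents equal $(k-1)/(2k-1)$ at $a=k-1$.

The hypothesis holds for every $a>k-1$, with a constant depending on $a$, when the entries of $\omega$ are rationally independent real algebraic numbers. This is the Roth–Schmidt theorem [15]. By Borel–Cantelli, the same is true for almost every $h$, with $k=3$.

If the span is a number field, the hypothesis holds with $a=k-1$. Indeed, the norm of $m\cdot\omega$ is a nonzero rational with bounded denominator, and its other $k-1$ conjugates are $O(|m|)$. ∎

**Remark 1 (mean-square stability).** The familiar gap between sample and moment stability of jump systems [16] also occurs here. Under A and B, let $a>0$ solve $\sum_ig_ie^{-ah_i}=1$. Start a two-mode chain at $\mathscr X_0$. Let it enter $\mathscr X^1$ at rate $\delta\le1$ and return at rate $\min\{a,1\}$. Then $\sup_t\mathbb E\|\mathscr X(t)-\mathscr X_0\|\le C\delta$.

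With probability at least $c\delta e^{-at}$, the chain jumps before time $1/\bar\lambda$ and stays until time $t$. On that event, $\bar v$ solves (14) with $\gamma\equiv1$ up to time $t$. The Laplace transform of that solution has a pole at $a$. Hence $\limsup_t t^{-1}\log\mathbb E\|\mathbf w(t)\|^2\ge2a-a>0$ for every $\delta$.

So no mean-square threshold can depend only on the modes and a bound on the rates, as the one in [1] does. The step $\mathbb E\sum_jP_{ij}L_jV=\mathbb E LV$ in [1] neglects the dependence between the state and the current mode. Lemma 4 supplies a valid condition for every $\mathscr U$. If $\max_jm_j\le cq^{-1/2}$, then all $a_j\le1/2$, and mean-square exponential stability follows.

## VII. Numerical Example

The example in [1] has forward speeds $0.0081$, $0.0037$ and $0.0065$, backward speed of magnitude $0.024$, and $Q_0=(-12.29,-3,8.45)^{\mathsf T}$. It lists no in-domain couplings, and we take them to be zero. Then

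$$h=\tfrac{125}3\big(\tfrac{107}{27},\tfrac{277}{37},\tfrac{61}{13}\big),\qquad\sum_i|G_i|=23.74.$$

Let each entry of $R$ vary by at most $\rho$. If $23.74\rho<1$ and nothing else varies, (6) is a contraction and every switching signal is stable. The gain threshold in Assumption A therefore cannot be lowered. For $\rho=0.05$, Assumption A holds, and the theorems give the following margins.

| Speeds | Margin $\epsilon^\star(q)$ |
|---|---|
| Exactly the listed values | $\asymp1$ |
| Exactly known, for almost every nearby nominal value | $q^{-2/5+o(1)}$ |
| The listed values, with any fixed small uncertainty | $\asymp q^{-1/2}$ |

## VIII. Conclusions

For fixed distinct speeds, no in-domain coupling, and reflection uncertainty of total loop gain above one, we determined the order of the almost sure margin of the nominal controller. It is governed by how well integer combinations of the round-trip times approximate zero. For coupled systems, we proved a margin of order at least $q^{-1/2}$ and showed that no better general bound exists.

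Two questions remain open. For coupled systems with fixed speeds under Assumption A, the results give only $cq^{-1/2}\le\epsilon^\star(q)\le CD_h(q)$. Also, the destabilizing chains have a number of modes that grows with $q$, and the margin for a prescribed number of modes may be larger.
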